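# How Many Samples Does Recurrence Cost? A Sharp Answer for Minimum-Norm Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mousavi-Hosseini, Sanford, Wu and Erdogdu showed that Transformers learn sparse token regression on sequences of length $N$ from $\mathrm{polylog}(N)$ samples, while minimum-norm recurrent networks (RNNs) need $N^{\Omega(1)}$. They ranked RNNs between Transformers and feedforward networks. We prove that, with unrestricted width, the sample complexity of their recurrent architecture on this task is $N^{\Theta(N)}$. Feedforward networks need only $\mathrm{poly}(N)$ samples under the same learning rule, so RNNs come last.

This is an instance of a general law. A task that requires weight norm $\kappa$, above a fixed constant, costs an RNN $\kappa^{\Theta(N)}$ samples, whereas the other two architectures pay polynomially in their own norm. Constraining the stability of the recurrence restores polynomial sample complexity exactly when the permitted expansion per step is $1+O(\log N/N)$. Even a stack of $L$ stable recurrent layers needs $N^{\Theta(L)}$ samples.

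## 1 Introduction

A basic principle of neural network theory is that generalization depends on the size of the weights and not on their number [Bar98, NTS15, GRS18]. It suggests a way to compare architectures when compute is unlimited: make each network as wide as desired, fit the data with the smallest weights, and count the samples needed [POW+24]. Weight decay, solved to optimality, does exactly this.

[MSWE25] brought this comparison to sequence models. In their $q$-sparse token regression ($q$STR) model, each position points to the $q$ tokens that determine its label. They proved a polylogarithmic upper bound for Transformers, a linear lower bound for feedforward networks (FFNs), and a lower bound of $N^c$, for a small $c>0$, for minimum-norm RNNs. They also proved that RNNs learn a simplified model efficiently, which places RNNs above FFNs. That positive result, however, concerns narrow networks with a stability constraint, and the lower bound has no matching upper bound. This leaves open the following question.

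> *When all three architectures use the same learning rule and unrestricted width, how many samples does recurrence cost?*

We show that the cost is exponential in the sequence length, because an RNN pays for a weight once and applies it $N$ times. It can store the entire training set in weights of negligible norm and let the recurrence amplify the stored label. A network that answers a fresh query cannot use this discount, since it must answer at the position where the query arrives.

| Architecture | [MSWE25] | This work (unrestricted width) |
|---|---|---|
| Transformer | $\mathrm{polylog}(N)$, fixed width | $\mathrm{polylog}(N)$ (Theorem 3) |
| Feedforward | $\Omega(N)$ | $N^{\Theta(1)}$ (Theorem 3) |
| RNN | $N^{\Omega(1)}$ | $N^{\Theta(N)}$ (Theorem 8) |
| $\alpha$-stable RNN, $C\frac{\log N}{N}\le\alpha\le N$ | $N^{\Omega(1)}$ | $(1+\alpha)^{\Theta(N)}$ (Theorem 8) |
| $L$ stable layers, $C\le L\le c\log N$ | – | $N^{\Theta(L)}$ (Theorem 10) |

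*Table 1: Sample complexity of Gaussian 1STR. The last row uses its causal version.*

### 1.1 Our Contributions

**Theorem 1 (Informal).** *Consider minimum-norm learning with unrestricted width.*

- *RNNs need $N^{\Theta(N)}$ samples for 1STR. With fewer, they do essentially no better than predicting zero. For any fixed positive training tolerance, this holds even when all $N$ positions of every training sequence are labeled.*
- *On any task with independent continuous tokens and bounded labels that requires norm $\kappa\ge C$, RNNs need $\kappa^{\Theta(N)}$ samples.*
- *There is a task that an RNN of constant size represents exactly, on which wide RNNs need $2^{\Omega(N)}$ samples and Transformers need $\mathrm{polylog}(N)$.*
- *An exponential lower bound also holds for tanh, GRU and LSTM cells fed by a ReLU encoder. Stacks of $L$ stable layers need $N^{\Theta(L)}$ samples.*

By the second item, Transformers outperform RNNs under this rule on every such task that they can represent with norm $2^{o(N)}$. The third item gives a separation with no underlying gap in representational power.

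All statements concern global minimizers over real-valued weights. We do not claim that gradient descent finds them.

### 1.2 Related Work

The closest work is [MSWE25], whose data model, recurrent cell and learning rule we adopt. Like them, we follow the strategy of [POW+24] and show that memorizing costs less norm than generalizing. Their memorizing network leaves the recurrence unused and has norm polynomial in the sample size $n$. It therefore applies to any cell, but can only give a polynomial bound. Ours uses the recurrence and has norm $n^{O(1/N)}$ for bounded labels.

**Capacity of sequence models.** Lower bounds on the size of recurrent models for retrieval appear in [SHT23, AEZ+24, KOU26], and sample complexity bounds for Transformers in [EGKZ22, YSL26]. At fixed size, the capacity of an RNN grows polynomially with $N$ [KS98, CLZ20]. Width-free bounds for deep networks contain a product of layer norms, which is unavoidable in the worst case [NTS15, GRS18]. Those capacity bounds concern the worst function in a class. Ours concern the function that the learning rule selects on a given task.

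**Norm and amplification.** Shrinking a computation and amplifying it afterwards is a known device for deep feedforward networks [TVS23, Jac23], where each amplifying layer has its own cost. Storing data in the itinerary of an expanding map is used in [KS98], and amplifying delay lines are studied in [GHS08]. [QP26] analyze minimum-norm memory in recurrent networks, and [Mus26] relates minimum norm to description length.

**Notation.** We write $\sigma$ for the ReLU, $a\wedge b=\min(a,b)$, and $\|\Theta\|$ for the Euclidean norm of all parameters. A depth-$\ell$ MLP of width $m$ is a map $v\mapsto W_\ell\,\sigma(\cdots\sigma(W_1v+b_1)\cdots+b_{\ell-1})$ with $m$ neurons per hidden layer. Constants $c,C>0$ may change between occurrences. They depend only on $d$, $q$, the MLP depths and the constants in Section 2. Throughout, $N$ is even and sufficiently large.

## 2 Problem Setup

**Statistical Model.** A prompt consists of $N$ tokens $(x_i,t_i)\in\mathbb R^d\times[N]^q$ and has labels $y\in\mathbb R^N$. In $q$STR, $y_i=g(x_{t_{i1}},\dots,x_{t_{iq}})$. The model is *simple* if all $t_i$ coincide. Networks receive
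$$z_i=(x_i,\omega_i,\omega_{t_{i1}},\dots,\omega_{t_{iq}})\in\mathbb R^D,\qquad D=O(\log N),$$
where the $\omega_i$ are fixed unit vectors with $|\langle\omega_i,\omega_j\rangle|\le1/2$ for $i\ne j$. Our general results allow any labels satisfying the following.

**Assumption 1.** *For all $i$ and $s\ge0$, $\mathbb P(\|x_i\|+|y_i|>s)\le Ce^{-s^2/C}$. The first coordinates $\xi_1,\dots,\xi_N$ of $x_1,\dots,x_N$ are independent and have densities bounded by $1$.*

The hard instance of [MSWE25], which we call *Gaussian 1STR*, has independent $x_i\sim\mathcal N(0,I_d)$ and $t_i\sim\mathrm{Unif}([N])$. Its labels are $y_i=\langle u,x_{t_i}\rangle$ for a unit vector $u$. Predicting zero has risk $1$.

**Empirical Risk Minimization.** The population risk is $R(\Theta)=\frac1N\mathbb E\|\hat y-y\|^2$. Given $n$ independent prompts, the *pointwise* risk $\hat R_n$ averages the squared error at one uniformly random position per prompt. The *averaged* risk $\hat R_{n,N}$ uses all $nN$ positions. For either choice $\hat R$, a *min-norm $\varepsilon$-ERM* is any
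$$\hat\Theta\in\arg\min\{\|\Theta\|:\hat R(\Theta)\le\inf\hat R+\varepsilon\}.$$
A global minimizer of $\hat R+\lambda\|\Theta\|^2$, with $\lambda>0$, is a min-norm $\varepsilon$-ERM for its own excess training error. Lower bounds that hold for all $\varepsilon\ge0$ therefore cover weight decay, however $\lambda$ is tuned.

**Definition 2.** Let $\kappa\ge2$ and $\varepsilon\in(0,1)$. An architecture *$(\kappa,\varepsilon)$-represents* a distribution if some $\Theta$ has $\|\Theta\|\le\kappa$ and $R(\Theta)\le\varepsilon/2$. It *$\varepsilon$-learns* the distribution from $n$ samples if, for each of the two empirical risks, with probability at least $1-1/N$ every min-norm $\varepsilon$-ERM has risk at most $3\varepsilon$.

## 3 Transformers and Feedforward Networks

We first check that the learning rule works well for the two baselines at every width. The Transformer is the one-layer model of [MSWE25]. Each of its $q$ heads outputs $\sum_j\mathrm{softmax}_j(z_i^\top Wz_j)\,z_j$ at position $i$, with its own matrix $W$. A two-layer MLP of width $m$ maps the concatenated heads to $\hat y_i$. The FFN is a two-layer MLP of width $m$ from $(z_1,\dots,z_N)$ to $\mathbb R^N$.

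**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) A Transformer that $(\kappa,\varepsilon)$-represents the distribution $\varepsilon$-learns it from any $n\ge(\kappa\log N/\varepsilon)^C$ samples. For an FFN, $n\ge(\kappa N/\varepsilon)^C$ suffices.*

*(b) Let $\varepsilon\ge N^{-2}$. Transformers with $m\ge2$ $\varepsilon$-learn Gaussian 1STR from $(\log N/\varepsilon)^C$ samples, and FFNs with $m\ge2N^2$ do so from $N^C$ samples. Every min-norm FFN has risk at least $1-n/N$ on this task.*

The last claim is the span argument of [MSWE25, Section 4]. The upper bounds follow by pruning the network to a width that depends only on its norm. The proof is in Appendix A.

## 4 Recurrent Neural Networks

We use the bidirectional RNN of [MSWE25, Section 5.1], with the state radius set to one as in their lower bound. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^{d_h}$. Starting from $h_1^\to=h_N^\leftarrow=0$,
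$$h^\to_{i+1}=\Pi\big(h_i^\to+f^\to(h_i^\to,z_i)\big),\qquad h^\leftarrow_{i-1}=\Pi\big(h_i^\leftarrow+f^\leftarrow(h_i^\leftarrow,z_i)\big),\qquad \hat y_i=f_y(h_i^\to,h_i^\leftarrow,z_i).$$
The transitions $f^\to,f^\leftarrow$ and the readout $f_y$ are MLPs of width $m$ and constant depths $L_h,L_y\ge2$.

The RNN is *$\alpha$-stable* if each transition satisfies
$$\|W_{L_h}\|_{\rm op}\cdots\|W_2\|_{\rm op}\|W_{1,h}\|_{\rm op}\le\alpha,$$
where $W_{1,h}$ is the block of $W_1$ that multiplies the state. The positive result of [MSWE25] imposes $\alpha\le1/N$. When we specify $\alpha$, learning takes place within this constraint set. Otherwise $\alpha=\infty$.

### 4.1 RNNs memorize exponentially many samples at constant norm

**Proposition 4.** *Suppose Assumption 1 holds and $m\ge4nN$. With probability at least $1-2/N$, the true labels are bounded by $C\sqrt{\log(nN)}$, and the following holds for every $\tau\ge1$ and every assignment of labels in $[-\tau,\tau]$ to the training prompts.*

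*(a) If $\gamma>0$ and $16(nN)^5\le(1+\gamma)^{N/2-1}$, then some $5\gamma$-stable RNN with $\|\Theta\|^2\le C(\gamma^2+\tau^{2/L_y})$ has $\hat R_n=0$.*

*(b) If $K\le N$ is a positive integer and $16(nN)^5\le K^{N/2-1}$, then some RNN with $\|\Theta\|^2\le C(K^2+\tau^{2/L_y})$ is within $4\tau/K$ of all $nN$ labels.*

*(c) If $K\le d_h\wedge(N/2)$ is a positive integer and $16(nN)^5\le2^K$, then some RNN with $\|\Theta\|^2\le C(K+\tau^{2/L_y})$ has $\hat R_{n,N}=0$.*

In (a), the transition recognizes a training prompt from the first token it reads and writes an exponentially small number into the state. This number grows into the label exactly at the labeled position. In (b), it is the starting point of an orbit of an expanding map that spells out the labels one by one. Both constructions use a single state coordinate. All proofs for Section 4 are in Appendix B.

### 4.2 RNNs pay $\kappa^{\Theta(N)}$ samples for norm $\kappa$

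**Theorem 5.** *Suppose Assumption 1 holds and $|y_i|\le1$. There is a constant $C_0\ge2$ such that, for all $\kappa\ge C_0$:*

*(a) Suppose every RNN of norm at most $\kappa$ has risk greater than $\delta$. If $n\le\kappa^{N/25}$ and $m\ge4nN$, then with probability at least $1-2/N$, for all $\varepsilon\ge0$, every min-norm $\varepsilon$-ERM of $\hat R_n$ has risk greater than $\delta$.*

*(b) An RNN of any size that $(\kappa,\varepsilon)$-represents the distribution $\varepsilon$-learns it from any $n\ge\kappa^{CN}\varepsilon^{-C}$ samples.*

Because $C_0$ does not grow with $N$, the lower bound applies to very easy tasks.

**Corollary 6.** *There is a fixed piecewise linear $g:[0,1]\to[-1,1]$ with the following property. Let the $x_i$ be i.i.d. uniform on $[0,1]$ and let $y_i=g(x_{t_i})$. Suppose $n\le2^{N/25}$ and $m\ge4nN$. With probability at least $1-2/N$, every min-norm $\varepsilon$-ERM of $\hat R_n$ over RNNs has risk*

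- *greater than $1/4$ if $t_i=i$ for all $i$, although an RNN with $O(1)$ nonzero weights and norm $O(1)$ represents this task exactly;*
- *greater than $1/(4N)$ in the simple-1STR model with $t_i=1$ for all $i$.*

*For $\varepsilon\ge N^{-2}$, sufficiently wide Transformers and FFNs $\varepsilon$-learn both tasks from $(\log N/\varepsilon)^C$ and $N^C$ samples, respectively.*

**Remark.** The second case is consistent with the positive result of [MSWE25] for simple-$q$STR. It shows that weight decay cannot replace the restrictions on width and stability in that result.

### 4.3 RNNs need $N^{\Theta(N)}$ samples for 1STR

We next bound the norm that retrieval requires.

**Proposition 7.** *Consider Gaussian 1STR and a predictor $\hat y_j=f_y(h_j,z_j)$, where $h_j$ is any function of the tokens at positions other than $j$ and $\|h_j\|\le\sqrt2$. Let $P$ be the product of the Frobenius norms of the weight matrices of the MLP $f_y$. If $P\le N$, then, regardless of all dimensions,*
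$$R\ge1-C\log^2N\,\sqrt{(1+P)/N}.$$

Nontrivial prediction thus requires $P\ge N/\mathrm{polylog}(N)$, where [MSWE25] obtain order $\sqrt N$. We need this improvement. Among $N^{cN}$ Gaussian labels some have size of order $\sqrt{N\log N}$, so even the memorizing network has $P$ of that order.

**Theorem 8.** *Consider Gaussian 1STR and $\alpha$-stable RNNs with $\alpha\in[0,\infty]$, $d_h\ge N$ and $m\ge4N$. Let $\Gamma=(1+\alpha\wedge N)^N$.*

*(a) If $n\le(m\wedge\Gamma^c)/(4N)$, then with probability at least $1-3/N$, for all $\varepsilon\ge0$, every min-norm $\varepsilon$-ERM of $\hat R_n$ satisfies*
$$R(\hat\Theta)\ge1-N^{-1/5}.$$

*(b) For $\varepsilon\ge N^{-2}$, the RNN $\varepsilon$-learns the task from any $n\ge\big(N(m\wedge\Gamma)\big)^C$ samples.*

*(c) Let $\alpha=\infty$. The conclusion of (a) holds for the averaged risk $\hat R_{n,N}$ and all $\varepsilon\ge N^{-1/(2L_y)}$ if $n\le(m\wedge N^{cN})/(4N)$. It holds for $\hat R_{n,N}$ and all $\varepsilon\ge0$ if $n\le(m\wedge2^{N^{1/L_y}/5})/(4N)$.*

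We note three consequences.

- With unrestricted width and $\alpha=\infty$, the sample complexity is $N^{\Theta(N)}$. With a stability constraint, it is polynomial if and only if $\alpha=O(\log N/N)$.
- The effect is already present at polynomial sizes. Until the width reaches $\Gamma^c$, the number of samples needed grows at least in proportion to it.
- Exact minimization is not essential. By the proof of (a), any network whose norm is within a factor $N^{1/(4L_y)}$ of the minimum has risk at least $1-o(1)$.

### 4.4 Gated cells and stable stacks

The mechanism needs only one expanding direction in the cell. Replace each transition by a tokenwise two-layer MLP encoder of width $m$, followed by a standard tanh, GRU or LSTM cell of any dimension. Apply $\Pi$ to the exposed state before the readout.

**Corollary 9.** *For each of these three cells, the conclusion of Theorem 8(a) holds whenever $n\le(m\wedge2^{N/10})/(4N)$.*

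Many current recurrent models instead stack causal layers that are individually stable. We model such a stack by setting $v_i^0=z_i$, $h_1^l=0$ and
$$h^l_{i+1}=\Pi\big(h_i^l+f^l(h_i^l,v_i^{l-1})\big),\qquad v_i^l=f_y^l(h_i^l,v_i^{l-1}),\qquad l\in[L],$$
with output $\hat y_i=v_i^L\in\mathbb R$. Every transition is constrained to be $\alpha$-stable for a given $\alpha\in[0,1/N]$. In *causal* Gaussian 1STR, the pointers are uniform on $[N/2]$, and all risks use only the positions $j>N/2$.

**Theorem 10.** *Consider causal Gaussian 1STR and stable stacks with $2\le L\le c\log N$, $d_h\ge N$ and $m\ge4N$.*

*(a) If $n\le\frac m{4N}\wedge N^{L/10-2}$, then with probability at least $1-2/N$, for all $\varepsilon\ge0$, every min-norm $\varepsilon$-ERM of $\hat R_n$ has risk at least $1-N^{-1/10}$.*

*(b) For $\varepsilon\ge N^{-2}$, the stack $\varepsilon$-learns the task from any $n\ge N^{CL}$ samples.*

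The lower bound holds even for $\alpha=0$, when each layer only accumulates its inputs. Accumulation amplifies a persistent signal by a factor of about $N$, and these factors multiply across layers.

## 5 Conclusion

Under minimum-norm learning with unrestricted width, sparse token regression costs $\mathrm{polylog}(N)$ samples for Transformers, $N^{\Theta(1)}$ for FFNs and $N^{\Theta(N)}$ for RNNs. The cause is that the weight norm does not account for repeated use of the same weights. In the regime of Theorem 8(a), a training method that generalizes must miss the minimum norm by a polynomial factor.

Two questions remain open. One is whether gradient descent with weight decay approaches the memorizing solutions after long training. The other is which regularizer lets RNNs of unrestricted width learn simple-$q$STR from polylogarithmically many samples.

## Appendix A. Details of Section 3

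We develop the upper-bound tools for all architectures at once.

### A.1 Generalization at every width

The first lemma is a uniform form of the Maurey–Barron sampling argument [Bar93].

**Lemma 11.** *Let $f$ be a constant-depth MLP of any dimensions and norm at most $\kappa$, where $\kappa\ge2$. For every $M$ there is an MLP $f'$ of the same depth and width $M$, with each layer of norm at most $2\kappa$, such that $\|f(v)-f'(v)\|\le\kappa^C(1+\|v\|)/\sqrt M$ for all $v$.*

**Proof.** Consider one hidden layer together with its outgoing matrix, and append a $1$ to its input to absorb the bias. By homogeneity, it computes
$$v\mapsto\sum_ao_a\,\sigma(\langle w_a,v\rangle)=A\,\mathbb E\big[o\,\sigma(\langle w,v\rangle)\big],$$
where $A=\sum_a\|o_a\|\|w_a\|$ and $(o,w)$ is a random pair of unit vectors. Replace the expectation by the average over $M$ independent copies $(o^k,w^k)$. By symmetrization with random signs $\zeta_k$, the expected supremum of the error over $\|v\|\le1$ is at most
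$$\frac{2A}M\,\mathbb E\sup_{\|e\|,\|v\|\le1}\sum_{k=1}^M\zeta_k\langle o^k,e\rangle\,\sigma(\langle w^k,v\rangle)\le\frac{8A}{\sqrt M}.$$
For the inequality, write $ab=(a+b)^2/4-(a-b)^2/4$ and note that $s^2/4$ is 1-Lipschitz on $[-2,2]$. Lemma 17(a) then leaves four linear classes, each contributing at most $\sqrt M$.

Fix a sample attaining this bound, and give each sampled neuron incoming and outgoing norm $\sqrt{A/M}$. Treat the layers from first to last. The first has $A\le\kappa^2$. If one layer has $A\le2\kappa^2$, the next has $A'\le\kappa\sqrt{A+\kappa^2}\le2\kappa^2$. Hence all layer norms stay below $2\kappa$. Layer inputs have norm at most $\kappa^C(1+\|v\|)$ and later layers are $\kappa^C$-Lipschitz, so summing the errors proves the claim. ∎

**Proposition 12.** *Suppose Assumption 1 holds, and let $\Lambda=1+\alpha\wedge\kappa^{L_h}$. Set $G=1$ for Transformers, $G=N$ for FFNs, $G=N(m\wedge\Lambda^N)$ for $\alpha$-stable RNNs, and $G=(N\kappa)^L$ for stable stacks. An architecture that $(\kappa,\varepsilon)$-represents the distribution $\varepsilon$-learns it from any $n\ge(\kappa G\log N/\varepsilon)^C$ samples.*

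**Proof.** It suffices to show that, with probability at least $1-1/N$,
$$\sup_{\|\Theta\|\le\kappa}|\hat R(\Theta)-R(\Theta)|\le\varepsilon/2.\tag{1}$$
Indeed, the representing network then has $\hat R\le\varepsilon$, so it is feasible. Hence $\|\hat\Theta\|\le\kappa$ and $\hat R(\hat\Theta)\le2\varepsilon$, which gives $R(\hat\Theta)\le5\varepsilon/2$.

*Truncation.* Call an example *bounded* if all $\|z_i\|$ and $|y_i|$ are at most $B=C\sqrt{\log(nN)}$. All training examples are bounded with probability at least $1-1/(2N)$. Every predictor of norm at most $\kappa$ satisfies $|\hat y_j|\le(\kappa G)^C(1+\max_i\|z_i\|)$. Since $n\ge\kappa G/\varepsilon$, Cauchy–Schwarz shows that unbounded examples contribute at most $\varepsilon/4$ to its risk, provided the constant in $B$ is large.

*Covering.* We claim that, on bounded examples, these predictors have a sup-norm $\eta$-cover of log-cardinality $\mathrm{poly}(\kappa,G,B,D,1/\eta)$.

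For an RNN, use Lemma 11 to prune each MLP to width $M=\lceil\kappa^CB^2/\delta^2\rceil$, changing it by at most $\delta$ on the relevant inputs. If $m<M$, skip this step and put $M=m$. Because $\Pi$ only rescales, each state of the pruned network lies in the column span of the last transition matrix. Express the state in an orthonormal basis of this span, which has dimension at most $M$.

The network now has $O(M(M+D))$ parameters, each at most $2\kappa$ in absolute value. Rounding them to a grid of mesh $\delta/\mathrm{poly}(\kappa,B,M,D)$ changes each MLP by at most another $\delta$.

View the resulting states $h_i'$ in the original space. The projection is 1-Lipschitz and the *original* transition is $(\Lambda-1)$-Lipschitz in the state. Hence
$$\|h_{i+1}-h'_{i+1}\|\le\Lambda\|h_i-h_i'\|+2\delta,$$
and likewise in the backward direction. The output changes by at most $\kappa^CN\Lambda^N\delta$. Choose $\delta$ to make this equal to $\eta$. Both $M$ and $\log(1/\delta)$ are then polynomial in $\kappa,G,B,1/\eta$, which proves the claim for RNNs.

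For a stack, perform the same steps in each layer, also restricting $v^l$ to the span of its output matrix. Layer inputs have norm at most $\kappa^{CL}B$, and $\Lambda^N\le e$. The largest error $E_l$ in $v^l$ therefore satisfies $E_l\le N\kappa^C(E_{l-1}+\delta)$, so $\delta=\eta(N\kappa)^{-CL}$ suffices.

For an FFN, prune and round its single MLP, whose input has norm at most $B\sqrt N$. For a Transformer, prune and round the MLP, and round the $D\times D$ attention matrices. Each head has output norm at most $B$. It is $2B^3$-Lipschitz in $W$, because softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. This proves the claim.

*Concentration.* On bounded examples, the loss and its Lipschitz constant in $\hat y$ are at most $(\kappa GB)^C$. Take $\eta=\varepsilon/(16(\kappa GB)^C)$ and apply Hoeffding's inequality to each element of the cover. The truncated risks deviate by at most $\varepsilon/4$, with probability at least $1-1/(2N)$, once $n\ge\mathrm{poly}(\kappa,G,B,\log N,1/\varepsilon)$. Since $B^2=O(\log(nN))$, the assumed bound on $n$ suffices. This proves (1). ∎

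### A.2 Approximations

**Lemma 13.** *Risk at most $N^{-3}$ on Gaussian 1STR is attained by each of the following:*

- *a Transformer with $m=2$ and norm $O(\log^{3/2}N)$;*
- *an FFN with $m=2N^2$ and norm at most $N^C$;*
- *a $0$-stable RNN with $d_h=N$, $m=4N$ and norm at most $N^C$.*

*The last statement also holds for stacks with $L\le\log N$ on the causal task.*

**Proof.** For the Transformer, choose $W$ so that $z_i^\top Wz_j=10\log N\,\langle\omega_{t_i},\omega_j\rangle$. The attention weights do not depend on $x$, and their total outside $t_i$ is at most $N^{-4}$. The head therefore returns $x_{t_i}$ up to an $L^2$ error of $O(N^{-4})$. Two ReLUs then compute $\langle u,\cdot\rangle$.

For the other models, let $B_0=\log N$. For $|s|\le B_0$,
$$S_k(s,\omega_t):=\sigma\big(s-2B_0(1-\langle\omega_k,\omega_t\rangle)\big)-\sigma\big(-s-2B_0(1-\langle\omega_k,\omega_t\rangle)\big)=s\,\mathbb 1[t=k].$$
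Suppose all $|\langle u,x_k\rangle|\le B_0$. Then the FFN $\hat y_j=\sum_kS_k(\langle u,x_k\rangle,\omega_{t_j})$ is exact.

For the RNN, let both transitions be
$$(B_0\sqrt N)^{-1}\sum_kS_k(\langle u,x_i\rangle,\omega_i)\,e_k.$$
They do not read the state, and the projection is inactive. The readout
$$\sum_kS_k\big(B_0\sqrt N\,(h_j^\to+h_j^\leftarrow)_k,\ \omega_{t_j}\big)$$
equals $y_j\mathbb 1[t_j\ne j]$. To cover $t_j=j$, add for each $k$ a gate on $\langle u,x_j\rangle$ in which $1-\langle\omega_k,\omega_t\rangle$ is replaced by $2-\langle\omega_k,\omega_j\rangle-\langle\omega_k,\omega_{t_j}\rangle$. Lemma 15 adjusts the depths. A stack uses the forward half of this construction in its first layer and passes the answer through the others.

These networks have norm at most $N^C$ and are exact outside an event of probability $N^{-\omega(1)}$. Cauchy–Schwarz bounds their risk by $N^{-3}$. ∎

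**Proof of Theorem 3.** The upper bounds follow from Proposition 12 and Lemma 13.

For the lower bound, project the rows of the FFN's first matrix onto the span of the training inputs. This preserves the training predictions, and it decreases the norm unless the rows already lie in that span. A min-norm FFN therefore sees $(x_1,\dots,x_N)$ only through its projection onto a subspace $V$ of dimension at most $n$. Its risk is at least the average conditional variance of the label, which is
$$1-\frac1N\sum_t\|\mathrm{Proj}_V(e_t\otimes u)\|^2\ge1-\frac nN.\qquad∎$$

## Appendix B. Proofs of Section 4

### B.1 Proof of Proposition 4

Let $\Delta=(nN)^{-3}$. By Assumption 1, two given training tokens have first coordinates within $\Delta$ of each other with probability at most $2\Delta$. Hence, with probability at least $1-2/N$, the following both hold:

- the $nN$ first coordinates are pairwise at distance at least $\Delta$;
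- all of them, and all true labels, are bounded by $C\sqrt{\log(nN)}\le nN$.

We work on this event. We repeatedly use the fact that a neuron $a\,\sigma(ws+b)$ can be rescaled to have squared norm $2|a|\sqrt{w^2+b^2}$.

**Lemma 14.** *Assign to each training token a value of magnitude at most $1/(16(nN)^5)$. There is a two-layer MLP $\varphi:\mathbb R\to\mathbb R$ of norm at most $1$ that takes these values at the tokens' first coordinates. It uses three neurons per nonzero value.*

**Proof.** For a token with first coordinate $\xi$ and value $a$, use
$$\frac a\Delta\big[\sigma(s-\xi+\Delta)-2\sigma(s-\xi)+\sigma(s-\xi-\Delta)\big].$$
This equals $a$ at $s=\xi$ and vanishes for $|s-\xi|\ge\Delta$. After rescaling, its squared norm is at most $16|a|nN/\Delta\le1/(nN)$. Sum over the tokens. ∎

In the constructions below, every value of $\varphi^\to$ or $\varphi^\leftarrow$ on a training token is zero unless specified. We describe two-layer transitions and extend them to depth $L_h$ by Lemma 15. Each readout is $\tau$ times a fixed affine function of two state coordinates. By the same lemma, it has squared norm $O(\tau^{2/L_y})$. All widths are at most $4nN$.

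**(a)** Use one state coordinate $s$, the transition
$$f(s,z)=\sigma(\gamma s)-\sigma(-\gamma s)+\varphi(\xi)$$
in each direction, and the readout $\tau(s^\to+s^\leftarrow)$. The transition has squared norm $O(1+\gamma^2)$. It satisfies $\|W_{1,h}\|_{\rm op}=\sqrt2\gamma$ and $\|W_2\|_{\rm op}\le\sqrt3$. After the extension to depth $L_h$, its stability product is at most $2\sqrt6\gamma\le5\gamma$.

If a prompt is labeled at a position $j>N/2$, set
$$\varphi^\to(\xi_1)=(y_j/\tau)(1+\gamma)^{-(j-2)}.$$
Lemma 14 applies because $j-2\ge N/2-1$. For $2\le i\le j$, the forward state is $(y_j/\tau)(1+\gamma)^{i-j}\in[-1,1]$, so the projection is inactive up to position $j$. The backward state is zero throughout this prompt. Thus $\hat y_j=y_j$.

If $j\le N/2$, set $\varphi^\leftarrow(\xi_N)=(y_j/\tau)(1+\gamma)^{-(N-1-j)}$ instead and argue symmetrically.

**(b)** Define the zigzag map
$$T_K(s)=K\sigma(s)+2K\sum_{k=1}^{K-1}(-1)^k\sigma(s-k/K).$$
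It maps each interval $I_k=[k/K,(k+1)/K]$, $0\le k<K$, onto $[0,1]$, and it equals $Ks$ on $I_0$. Use the transition $T_K(s)-\sigma(s)+\varphi(\xi)$, which has squared norm $O(K^2)$.

Fix a prompt and put $s_j^*=(1+y_j/\tau)/2$. Let $k_j=0$ for $j\le N/2$. For $j>N/2$, choose $k_j$ with $s_j^*\in I_{k_j}$. Pick $s_N\in I_{k_N}$. Then, for $j=N-1,\dots,2$, pick $s_j\in I_{k_j}$ with $T_K(s_j)=s_{j+1}$.

We have $s_2=K^{-(N/2-1)}s_{N/2+1}$, so Lemma 14 allows us to set $\varphi^\to(\xi_1)=s_2$. The forward states are then $0,s_2,\dots,s_N$. They lie in $[0,1/K]$ on the first half of the prompt and within $1/K$ of $s_j^*$ on the second half.

Build the backward states with the two halves exchanged. At every position, $|s_j^\to+s_j^\leftarrow-s_j^*|\le2/K$. The readout $\tau(2s^\to+2s^\leftarrow-1)$ therefore has error at most $4\tau/K$.

**(c)** Use $K$ state coordinates. Let $J$ be the shift with $Je_k=e_{k+1}$ for $k<K$ and $Je_K=0$. The transition
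$$(2J-I)\big(\sigma(h)-\sigma(-h)\big)+\varphi(\xi)e_1$$
has squared norm $O(K)$. Set $\varphi^\to(\xi_{j-K})=2^{-K}y_j/\tau$ for every $j>N/2$.

Then $(h_j^\to)_k=2^{k-1}\varphi^\to(\xi_{j-k})$, interpreted as zero when $j\le k$. The state has norm at most $\sum_{k=1}^K2^{k-1-K}<1$, so the projection is inactive. Its last coordinate is $y_j/(2\tau)$ for $j>N/2$ and zero otherwise. Treat the first half with the backward state in the same way, and output $2\tau\big((h^\to)_K+(h^\leftarrow)_K\big)$. ∎

### B.2 Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** For (a), apply Proposition 4(a) with $\tau=1$ and $1+\gamma=\sqrt\kappa$. Its hypothesis holds for large $N$, because
$$16(nN)^5\le16N^5\kappa^{N/5}\le\kappa^{N/4-1/2}.$$
The resulting interpolant has squared norm at most $C\kappa$, which is at most $\kappa^2$ if $C_0\ge C$. It is feasible for every $\varepsilon\ge0$. Hence $\|\hat\Theta\|\le\kappa$, and so $R(\hat\Theta)>\delta$.

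Part (b) is Proposition 12 with $G\le N(1+\kappa^{L_h})^N\le\kappa^{CN}$. ∎

**Proof of Corollary 6.** Fix an integer $k>12C_0^{L_y}$ and let $g=2T_k-1$. This is a two-layer MLP of constant size and norm. It has second moment $1/3$ on $[0,1]$ and mean zero on each of its $k$ linear pieces.

Consider an RNN of norm at most $C_0$ and a position with $t_i=i$. The states at position $i$ do not depend on $x_i$. Given the other tokens, $\hat y_i$ is therefore a $C_0^{L_y}$-Lipschitz function of $x_i$. Comparing it with its midpoint value on each piece gives $|\mathbb E[\hat y_i\,g(x_i)]|\le C_0^{L_y}/(2k)$. The mean squared error at this position is thus at least $1/3-C_0^{L_y}/k>1/4$.

The first task has $N$ such positions and the second has one. Theorem 5(a) with $\kappa=C_0$ gives both lower bounds.

The readout alone represents the first task. An FFN represents either task exactly with $N$ copies of $g$. A Transformer composes $g$ with the head from Lemma 13. Theorem 3(a) gives the upper bounds. ∎

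### B.3 Proof of Proposition 7

Let $\mathrm{cl}$ denote clipping to $[-\log N,\log N]$. Since clipping is 1-Lipschitz and $y_j$ is standard Gaussian,
$$\mathbb E(\hat y_j-y_j)^2\ge\mathbb E\big(\mathrm{cl}(\hat y_j)-\mathrm{cl}(y_j)\big)^2\ge1-2\,\mathbb E[y_j\,\mathrm{cl}(\hat y_j)]-O(1/N).\tag{2}$$

Fix $j$ and condition on $x_j$. Let $U$ be the block of the first readout matrix that multiplies $h_j$. When $t_j=t$, the first preactivation is $Uh_j+c_t$ for a deterministic vector $c_t$. Write the prediction as $F(Uh_j+c_t)$.

The variables $g_t=\langle u,x_t\rangle$, $t\ne j$, are independent standard Gaussians, and $h_j$ does not depend on $t_j$. Averaging over $t_j$ gives
$$\mathbb E[y_j\,\mathrm{cl}(\hat y_j)]\le\frac{\log N}N+\frac1N\,\mathbb E\sup_{\|h\|\le\sqrt2}\sum_{t\ne j}g_t\,\mathrm{cl}\big(F(Uh+c_t)\big).\tag{3}$$
By Lemma 16, for any integer $r\ge1$, the possible vectors $Uh$ are covered by $(1+2\sqrt r)^r$ balls of radius $\beta=3\|U\|_F/\sqrt r$.

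*One ball.* Fix such a ball $\mathcal B$, with center $b^0$. For a function $H(b,t)$, define
$$\rho(H)=\mathbb E\sup_{b\in\mathcal B}\sum_{t\ne j}g_tH(b,t).$$
This functional is subadditive and satisfies $\rho(\lambda H)=|\lambda|\rho(H)$. It is unchanged by adding a function of $t$ alone. By Lemma 17(a), it does not increase when $H$ is composed with $\sigma$ or $\mathrm{cl}$.

Up to its bias, a second-layer preactivation with weight row $w$ has the form $H(b,t)=\sum_aw_a\,\sigma(b_a+c_{ta})$. Define
$$Z_a=\sup_{s\in\mathbb R}\Big|\sum_{t\ne j}g_t\,\mathbb 1[c_{ta}+s>0]\Big|.$$
After sorting the indices $t$ by $c_{ta}$, each of these sums is a partial sum of independent Gaussians. Lemma 17(b) gives $\mathbb EZ_a^2\le4N$. Moreover,
$$\sigma(b_a+c_{ta})-\sigma(b_a^0+c_{ta})=\int_{b_a^0}^{b_a}\mathbb 1[c_{ta}+s>0]\,ds.$$
Therefore
$$\rho(H)\le\mathbb E\sup_{b\in\mathcal B}\sum_a|w_a|\,|b_a-b_a^0|\,Z_a\le\beta\,\mathbb E\Big(\sum_aw_a^2Z_a^2\Big)^{1/2}\le2\beta\|w\|\sqrt N.$$

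The vector of values of $\rho$ over the second layer thus has Euclidean norm at most $2\beta\sqrt N\|W_2\|_F$. By Cauchy–Schwarz, each later layer multiplies this norm by at most its own Frobenius norm. We conclude that
$$\rho\big(\mathrm{cl}(F(b+c_t))\big)\le6P\sqrt{N/r}.$$

*All balls.* Because of the clipping, the supremum over each ball is a $(\sqrt N\log N)$-Lipschitz function of $(g_t)$. By Lemma 17(c), the expected supremum in (3) is at most
$$6P\sqrt{N/r}+\log N\sqrt{2Nr\log(1+2\sqrt r)}.$$
Take $r=\lceil1+P\rceil$, substitute into (3) and (2), and average over $j$. ∎

### B.4 Proofs of Theorem 8 and Corollary 9

For each lower bound, it suffices to exhibit a feasible network with
$$\|\Theta\|^2\le C(N\log N)^{1/L_y}.\tag{4}$$
The minimizer then also satisfies (4), so $P\le\|\hat\Theta\|^{L_y}\le C\sqrt{N\log N}$. Proposition 7 gives
$$R(\hat\Theta)\ge1-CN^{-1/4}\log^3N\ge1-N^{-1/5}.$$
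In every case below, $\log n=O(N\log N)$. On the event of Proposition 4, the training labels are therefore bounded by $\tau_0=C\sqrt{N\log N}$.

**Proof of Theorem 8.** (a) Take $\gamma=(\alpha/5)\wedge N^{1/(2L_y)}$ and $\theta=1/\max(5,2L_y)$. Bernoulli's inequality and the subadditivity of fractional powers give $1+\gamma\ge(1+\alpha\wedge N)^\theta$. With $c\le\theta/20$,
$$16(nN)^5\le\Gamma^{\theta/4}\le(1+\gamma)^{N/2-1}.$$
Proposition 4(a) with $\tau=\tau_0$ provides an $\alpha$-stable interpolant satisfying (4).

(b) By Lemma 13, we may take $\kappa=N^C$ in Proposition 12. Then $\Lambda^N\le\Gamma^C$, and the claim follows.

(c) For the first statement, apply Proposition 4(b) to the clipped labels, with $\tau=\log N$ and $K=\lfloor N^{1/(2L_y)}\rfloor$. Its hypothesis holds when $c\le1/(25L_y)$, and the network satisfies (4). By Markov's inequality, with probability at least $1-1/N$, the mean squared effect of clipping on the training labels is at most $1/N$. In that case
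$$\hat R_{n,N}\le\frac{32\log^2N}{K^2}+\frac2N\le N^{-1/(2L_y)},$$
so the network is feasible.

For the second statement, apply Proposition 4(c) with $\tau=\tau_0$ and $K=\lfloor N^{1/L_y}\rfloor$. ∎

**Proof of Corollary 9.** Use one unit of the cell, and let the encoder supply $v=\varphi(\xi)$. Set all gate parameters to zero, so that every gate equals $1/2$. With constant weights, the tanh, GRU and LSTM cells realize $s_{i+1}=\psi(s_i,v_i)$, where respectively
$$\psi(s,v)=\tanh(3s+v),\qquad\tfrac12s+\tfrac12\tanh(6s+v),\qquad\tfrac12s+\tfrac12\tanh(6\tanh s+v).$$
The exposed state is $s$ for the first two cells and $\frac12\tanh s$ for the LSTM.

Each map $\psi(\cdot,0)$ is odd, increasing and concave on $[0,\infty)$, and satisfies $\psi(1/4,0)\ge1/2$. Hence every $w$ with $|w|\le1/4$ has a preimage of magnitude at most $|w|/2$. Under $\psi(0,\cdot)$, it has a preimage of magnitude at most $4|w|$.

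For a prompt labeled at $j>N/2$, choose $|s_j|\le1/4$ so that the exposed state is $y_j/(10\tau_0)$. Taking preimages back to the first token requires an input of magnitude at most $2^{-(N/2-1)}$. Lemma 14 supplies it, because $16(nN)^5\le2^{N/2-1}$.

Use the backward cell when $j\le N/2$. In either case the unused direction stays at zero. A readout equal to $10\tau_0$ times the sum of the two exposed states gives an interpolant satisfying (4). ∎

### B.5 Proof of Theorem 10

Part (b) follows from Lemma 13 and Proposition 12. For (a), work on the event of Appendix B.1. The labels are then bounded by $\tau=C\sqrt{L\log N}$.

*Memorization.* Use one state coordinate per layer. The first transition is $\varphi(\xi)$, and each later transition is $\sigma(v^{l-1})$. The readouts are $v^l=\sigma(h^l)$ for $l<L$ and $v^L=\tau(2h^L-1)$. No transition reads its own state, so every layer is $0$-stable.

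For a prompt labeled at $j>N/2$, set
$$\varphi(\xi_1)=a:=\frac{1+y_j/\tau}{2}\binom{j-2}{L-1}^{-1}.$$
Since $L\le c\log N$, we have $0\le a\le N^{-(L-1)/2}\le1/(16(nN)^5)$, so Lemma 14 applies.

By Pascal's identity, $h_i^l=a\binom{i-2}{l-1}$ for $2\le i\le j$. These values are at most $a\binom{j-2}{L-1}\le1$, so the projections are inactive and $\hat y_j=y_j$. Hence $\|\hat\Theta\|^2\le C(L+\tau)$.

Let $P$ be the product of $\max(1,\|W\|_F)$ over all readout matrices of $\hat\Theta$. If $c$ is small enough, then
$$P^2\le e^{\|\hat\Theta\|^2}\le e^{C(L+\sqrt{L\log N})}\le N^{1/4}.$$

*Population risk.* Fix $j>N/2$ and condition on $x_j$. By causality, $h_j^1,\dots,h_j^L$ do not depend on $t_j$. They enter the prediction only through the vectors $U^lh_j^l$, where $U^l$ is the state block of the first matrix of $f_y^l$.

Replace each such vector by its nearest center in the cover of Lemma 16. This changes the prediction by at most $2LP/\sqrt r$. For each of the at most $(1+2\sqrt r)^{rL}$ tuples of centers, the clipped prediction is a fixed function of $t_j$. Its average product with $\langle u,x_{t_j}\rangle$ over $t_j\in[N/2]$ is a centered Gaussian of variance at most $2\log^2N/N$. Lemma 17(c) gives
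$$\mathbb E[y_j\,\mathrm{cl}(\hat y_j)]\le\frac{2LP}{\sqrt r}+2\log N\sqrt{\frac{Lr\log(1+2\sqrt r)}N}.$$
With $r=\lceil\sqrt N\rceil$, the right side is $O(N^{-1/8}\log N)$. Inequality (2) completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 15.** *Let $f$ be a two-layer MLP with $k$ nonzero outputs, squared norm $A$ and width $m\ge2k$. For every constant $\ell\ge2$, it is computed by a depth-$\ell$ MLP of width $m$ and squared norm $O(A+k)$, whose stability product is at most twice that of $f$. Moreover, for $\tau>0$, the function $\tau f$ is computed at depth $\ell$ with squared norm $O(\tau^{2/\ell}(A+k))$.*

**Proof.** For $\ell>2$, compute $(\sigma(f),\sigma(-f))$, pass it through identity layers, and subtract the two halves. The duplication and the subtraction each contribute a factor $\sqrt2$ to the product of operator norms. Only the first layer has biases, so multiplying all parameters by $\tau^{1/\ell}$ multiplies the output by $\tau$. ∎

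**Lemma 16.** *For every matrix $U$ and integer $r\ge1$, the image of the unit ball under $U$ is covered by at most $(1+2\sqrt r)^r$ balls of radius $2\|U\|_F/\sqrt r$.*

**Proof.** The $(r+1)$-st singular value of $U$ is at most $\|U\|_F/\sqrt r$. The image is therefore within this distance of a ball of radius $\|U\|_F$ and dimension at most $r$. By comparing volumes, that ball has a $(\|U\|_F/\sqrt r)$-net of the stated size. ∎

The remaining facts are standard; see [BLM13] for (a) and (c). Part (b) is Doob's maximal inequality.

**Lemma 17.** *Let $g_1,\dots,g_k$ be independent standard Gaussians.*

*(a) For every bounded $\mathcal A\subset\mathbb R^k$ and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\sup_{a\in\mathcal A}\sum_tg_t\,\psi(a_t)\le\mathbb E\sup_{a\in\mathcal A}\sum_tg_ta_t.$$
*The same holds with independent uniform signs in place of the $g_t$.*

*(b) $\mathbb E\max_{l\le k}(g_1+\dots+g_l)^2\le4k$.*

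*(c) If $X_1,\dots,X_M$ are $\lambda$-Lipschitz functions of $(g_1,\dots,g_k)$, then $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+\lambda\sqrt{2\log M}$.*
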